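# The Memory Requirements of Average-Reward Decentralized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Markov decision processes with independent agents and average reward can be solved exactly over Markov policies. Agents with memory may do better, and it has been open whether a finite memory is always enough. We show that it is not, even for two agents with rational data and positive transition probabilities, and that the existence of a finite optimal policy is undecidable. Very little memory is needed to come close, however. Every problem, with any number of agents and any chain structure, has an $\varepsilon$-optimal deterministic policy with $\varepsilon^{-o(1)}$ memory states. No fixed power of $\log(1/\varepsilon)$ suffices for all problems.

## 1 Introduction

Agents that cannot communicate can still coordinate by keeping track of time. For this reason memory is valuable in decentralized decision making, even when every agent fully observes its own state. A single decision maker in a finite Markov decision process (MDP) needs no memory at all [Puterman, 2005].

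This paper studies how much memory a team needs. We consider transition and observation independent decentralized MDPs (DEC-MDPs), in which the agents are linked only by a common reward [Becker *et al.*, 2004]. The average-reward version was introduced in [Petrik and Zilberstein, 2007]. That paper proves that finding the best Markov policy of an aperiodic problem is NP-complete. It leaves open whether an optimal policy with memory can always be finite.

For related models, finite memory is known to suffice approximately. This holds for discounted decentralized problems [Bernstein *et al.*, 2009] and for average-reward partially observable MDPs [Chatterjee *et al.*, 2022]. The latter result has no computable bound, since the value cannot be approximated [Madani *et al.*, 2003]. For ergodic unobservable MDPs the value can be approximated, but comparing it exactly with a threshold is undecidable [Chatterjee *et al.*, 2024]. These results do not say whether the optimum is attained with finite memory.

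Aperiodic optima are known in other fields. The classical examples either tune a real parameter [Bousch and Mairesse, 2002] or prescribe separate interactions at infinitely many scales [Gardner *et al.*, 1989]. Neither option is available in a finite problem with rational data. The corresponding question for growth rates of rational matrix products was studied in [Jungers and Blondel, 2008], and a recent counterexample of Li is reported in [arXiv:2612.37324]. We do not use it. Superpolynomial approximation by periodic sequences was proved for shift spaces in [Bressaud and Quas, 2007] and for matrix products in [Morris, 2010]. Our upper bound adapts a counting idea from the first of these papers. In a DEC-MDP the effect of an old decision need not fade, and much of our argument deals with this difficulty.

Our main contribution is to answer the finiteness question and to bound the memory needed for a given accuracy. Section 2 gives the definitions. Section 3 reduces every problem to one with communicating local processes and derives an optimality equation. In Section 4, we prove that $\varepsilon^{-o(1)}$ memory states always suffice, so that $n$ bits of accuracy cost $o(n)$ bits of memory. In Section 5, we construct for every $k$ a rational problem that needs $\Theta(\log^k(1/\varepsilon))$ memory states and therefore has no finite optimal policy. We then show that finiteness is undecidable, and that the bound of Section 4 cannot be made uniform over reward functions.

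## 2 Average Reward DEC-MDPs with Memory

This section defines the problem and our measure of memory. We allow any number of agents and assume nothing about periodicity or recurrence.

**Definition 2.1.** A *DEC-MDP* consists of $m$ local processes and a real reward function $R(s_1,a_1,\dots,s_m,a_m)$. Local process $i$ has a finite state set $S_i$, a finite nonempty action set in each state, transition probabilities $P_i(s'\mid s,a)$, and an initial state. The processes move independently. A problem with two agents is a *DEC$_2$-MDP*.

A *policy* of an agent maps its own history to a distribution over actions. The agents randomize independently.

**Definition 2.2.** The *gain* of a joint policy is
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbf E[R_t],$$
where $R_t$ is the reward at step $t$. Its supremum over all joint policies is denoted $g^*$.

**Definition 2.3.** A *controller* is a policy with a finite set of memory nodes. The action depends on the current node and local state. The next node depends on these, the action, and the next local state. Both choices and the initial node may be random. We write $\mathrm{Mem}(\varepsilon)$ for the least $M$ such that controllers with at most $M$ nodes each achieve gain at least $g^*-\varepsilon$.

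A Markov policy is a controller with one node. A policy that depends on boundedly many previous states is also a controller. A *schedule* is a sequence of deterministic maps from states to actions, one for each step. A schedule of period $N$ is a controller with $N$ nodes. For example, two devices that share a broadcast channel can avoid all collisions with schedules of period two.

The *flow* of agent $i$ is the sequence $q^i_t$ of distributions of its state-action pair. By independence, $\mathbf E[R_t]$ is a multilinear function of $q^1_t,\dots,q^m_t$. A flow is *asymptotically $N$-periodic* if it differs from an $N$-periodic sequence by $o(1)$.

We use two standard facts [Puterman, 2005].

- **(F1)** A finite MDP has a deterministic Markov policy of optimal gain. Over a finite horizon, with time-dependent rewards, it has an optimal schedule.
- **(F2)** The distribution at time $t$ of an $n$-state Markov chain is, up to $o(1)$, a fixed convex combination of periodic solutions of its forward equation, each of period at most $n$. In particular, it is asymptotically $n!$-periodic.

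## 3 Basic Properties

In this section, we reduce the problem to a deterministic control problem with a Lipschitz bias function. We first show that periodic flows can be turned into periodic schedules.

**Lemma 3.1.** *If all flows of a joint policy are asymptotically $N$-periodic, then some joint schedule of period at most $N\prod_i|S_i|!$ has at least the same gain.*

*Proof.* Fix the policies of all agents except $i$. Up to vanishing errors in the rewards, agent $i$ faces a finite MDP on $S_i\times\mathbb Z_N$. By (F1), a schedule of period $N$ is a best response. Applying (F2) to its $N$-step transition matrix shows that its flow is asymptotically $N|S_i|!$-periodic. Repeat with the next agent and the new period. □

A local process is *communicating* if its graph of possible transitions is strongly connected. If this graph has period $d$, the states split into $d$ *cyclic classes*, and every transition leads from one class to the next. An agent in such a process can join a simulated run. A similar coupling is used for restless bandits in [Hong *et al.*, 2023].

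**Lemma 3.2.** *For each communicating local process there is a constant $B$ with the following property. Suppose the agent privately simulates a reference run under any policy, and at some time the real and reference states lie in the same cyclic class. Then the agent can make the two runs coincide after at most $B$ further steps in expectation, without changing the law of the reference run.*

*Proof.* The agent takes uniformly random actions until the two states agree. There are $\ell$ and $\rho>0$ such that $\ell$ such actions reach each state of the appropriate cyclic class with probability at least $\rho$. This walk is independent of the simulation, so the expected meeting time is at most $\ell/\rho$. Afterwards the agent takes the reference actions and copies its real transitions into the simulation. □

We say that the agent *tracks* the reference run.

**Lemma 3.3.** *For every DEC-MDP $\mathcal D$ there is a DEC-MDP $\mathcal D'$ with communicating local processes and the same optimal gain. Every joint policy of $\mathcal D'$ converts into one of $\mathcal D$ with the same gain. The conversion preserves asymptotic $N$-periodicity of the flows.*

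*Proof.* An *end component* is a set of states, with a nonempty set of actions in each, that is closed and communicating under these actions. Maximal end components are disjoint. Under any policy, almost surely all state-action pairs used from some time on belong to one of them [de Alfaro, 1997].

A *mode* is a pair $\kappa=(C,j)$, where $C$ is a maximal end component and $j$ is a residue modulo its period. An agent is in this mode at time $t$ if its state lies in cyclic class $j+t$ of $C$. Almost every run eventually stays in one mode. Let $W_i$ be the set of possible laws of the final mode of agent $i$.

Let $d$ be a common multiple of all the periods. Maximizing a linear function $c$ over $W_i$ is an average-reward MDP on $S_i\times\mathbb Z_d$, with reward $c(\kappa)$ in mode $\kappa$ and zero elsewhere. By (F1) and separation, $W_i$ is the convex hull of the finitely many laws given by deterministic Markov policies of this MDP. Hence $W_i$ is compact. Each of its elements can be realized by drawing one such policy at time 0. The agent then knows its final mode as soon as it enters a recurrent class.

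For $w\in\prod_iW_i$, define a problem $\mathcal D_w$ with one agent $(i,\kappa)$ for each mode $\kappa=(C,j)$ of each agent $i$. Its local process is $C$, started in class $j$. Writing $e_{i,\kappa}$ for its state-action pair, the reward is
$$\sum_{\kappa_1,\dots,\kappa_m}w_1(\kappa_1)\cdots w_m(\kappa_m)\,R(e_{1,\kappa_1},\dots,e_{m,\kappa_m}).$$
The optimal gain of $\mathcal D_w$ is continuous in $w$. Let $\mathcal D'=\mathcal D_w$ for a maximizing $w$.

Given a joint policy of $\mathcal D'$, agent $i$ first realizes $w_i$ as above. Once it knows its final mode $\kappa$, it tracks a run of agent $(i,\kappa)$. Its flow satisfies
$$q^i_t=\sum_\kappa w_i(\kappa)\,q^{i,\kappa}_t+o(1).$$
By multilinearity, this is the required conversion.

Conversely, consider any joint policy of $\mathcal D$, with final mode laws $w'$. Given $\eta>0$, choose $t_0$ such that, with probability at least $1-\eta$, every agent uses only pairs of its final component from $t_0$ on. In $\mathcal D_{w'}$, let agent $(i,\kappa)$ track a run of agent $i$ conditioned on being in mode $\kappa$ at $t_0$. If that run later calls for an action outside the component, it is continued arbitrarily inside the component. Modes of probability zero at $t_0$ receive arbitrary policies. Then
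$$\limsup_{t\to\infty}\Big\|q^i_t-\sum_\kappa w'_i(\kappa)\,q_t^{i,\kappa}\Big\|_1=O(\eta).$$
Letting $\eta\to0$, the original gain is at most the optimal gain of $\mathcal D_{w'}$, and hence at most that of $\mathcal D'$. □

Suppose now that all local processes are communicating. As in the finite-horizon case [Dibangoye *et al.*, 2012], we treat the state distributions as the state of a deterministic problem.

A *stage* consists of $d$ steps, where $d$ is a common multiple of the periods. Let $\mathcal X$ be the set of tuples $\mu=(\mu^i)$, where $\mu^i$ is a distribution on the cyclic class of the initial state of agent $i$. Let $\mathcal A$ be the finite set of joint schedules for one stage. Each $a\in\mathcal A$ moves $\mu$ to $\mu P_a=(\mu^iP^i_a)\in\mathcal X$ and earns an expected reward $r(\mu,a)$ that is multilinear in $\mu$.

**Proposition 3.1.** *There is a Lipschitz function $h$ on $\mathcal X$ such that*
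$$h(\mu)+dg^*=\max_{a\in\mathcal A}\,\{r(\mu,a)+h(\mu P_a)\}. \tag{3.1}$$
*Choosing a maximizing $a$ at every stage gives an optimal joint policy.*

*Proof.* Let $V_T(\mu)$ be the optimal total reward over $T$ stages, for independent initial states with laws $\mu^i$. By (F1), the policies can be replaced by schedules one agent at a time. Therefore
$$V_{T+1}(\mu)=\max_a\,\{r(\mu,a)+V_T(\mu P_a)\}. \tag{3.2}$$

Agents that start from $\nu$ can draw reference states with laws $\mu^i$, each differing from the real state with probability $\frac12\|\mu^i-\nu^i\|_1$. They can then track an optimal policy for $\mu$. By Lemma 3.2, the functions $V_T$ have a common Lipschitz constant.

The sequence $\max_\mu V_T$ is subadditive, $\min_\mu V_T$ is superadditive, and their difference is bounded. Hence $V_T-T\gamma$ is uniformly bounded for some $\gamma$. Put $h=\limsup_T(V_T-T\gamma)$. Since $\mathcal A$ is finite, (3.2) gives (3.1) with $\gamma$ in place of $dg^*$. No policy has gain above $\gamma/d$, and the maximizing schedule attains this value by telescoping. □

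We call a pair $(\mu,a)$ *greedy* if it attains the maximum in (3.1).

## 4 Near-Optimal Finite Policies

This section proves the general upper bound.

**Theorem 4.1.** *Every DEC-MDP has an optimal joint policy. For every $\delta>0$ and all sufficiently small $\varepsilon>0$, it has a joint schedule of period at most $\varepsilon^{-\delta}$ with gain at least $g^*-\varepsilon$. Thus $\mathrm{Mem}(\varepsilon)=\varepsilon^{-o(1)}$.*

The first statement follows from Lemma 3.3 and Proposition 3.1. For the second, Lemmas 3.1 and 3.3 allow us to assume that the local processes are communicating and to look only for asymptotically periodic flows. We shift the rewards so that $g^*=0$.

We first select optimal behavior that forgets its initial state. Two well-separated moments of this behavior then share little information, and we use this to close a short cycle.

### 4.1 Forgetting the Initial State

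Let $\Omega$ be the compact space of sequences $(\mu_t,a_t)_{t\ge0}$ with $\mu_{t+1}=\mu_tP_{a_t}$. By (3.1), every shift-invariant law on $\Omega$ has $\mathbf E\,r(\mu_0,a_0)\le0$. Equality holds exactly when all pairs are almost surely greedy, and we then call the law *optimal*.

Any weak limit of the empirical laws along a greedy sequence is optimal. The optimal laws therefore form a nonempty compact set. We fix one that maximizes
$$\mathbf E\|\mu_0\|_2^2=\mathbf E\sum_{i,s}\mu^i_0(s)^2 .$$

**Lemma 4.1.** *For every $\eta>0$ there is an $\ell\geq1$ such that, with probability at least $1-\eta$, the following holds for every agent $i$. The matrix $P^i_{a_0}\cdots P^i_{a_{\ell-1}}$ at least halves the $\ell_1$ distance between any two distributions on the support of $\mu^i_0$.*

*Proof.* Given the sequence $(\mu_t,a_t)$, draw states $s_i\sim\mu^i_0$ independently. Let $\nu^i_0$ be the point mass at $s_i$, and put $\nu_{t+1}=\nu_tP_{a_t}$. Conditionally on the sequence, the $\nu^i_t$ are independent across agents and have means $\mu^i_t$. Hence
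$$\mathbf E\,r(\nu_t,a_t)=0,\qquad \mathbf E\|\nu_t\|_2^2=\mathbf E\|\mu_0\|_2^2+\mathbf E\|\nu_t-\mu_t\|_2^2 .$$
By the first identity, every weak limit of the time-averaged laws of $(\nu_t,a_t)$ is an optimal law. By the second identity and our maximal choice, the time averages of $\mathbf E\|\nu_t-\mu_t\|_2^2$ tend to zero. So along a subsequence of values $\ell$,
$$\mathbf E\sum_{i,s}\mu^i_0(s)\,\big\|\mathbf e_sP^i_{a_0}\cdots P^i_{a_{\ell-1}}-\mu^i_\ell\big\|_2^2\longrightarrow0,$$
where $\mathbf e_s$ is a unit row vector.

The smallest positive entry of $\mu_0$ is a positive random variable that does not depend on $\ell$. Therefore, with probability tending to one, all rows indexed by the support of $\mu_0^i$ lie within $\ell_1$ distance $1/2$ of $\mu^i_\ell$. Any two of these rows are then within total variation distance $1/2$, which gives the contraction. □

### 4.2 Closing a Cycle

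The next lemma is an information-theoretic form of the counting argument in [Bressaud and Quas, 2007]. Entropy $H$ and mutual information $I$ are measured in bits.

**Lemma 4.2.** *Let $U$ and $V$ have the same law on a finite set. The graph with an edge $u\to v$ whenever $\mathbf P[U=u,V=v]>0$ has a closed walk of length at most $6\cdot2^{I(U;V)}$.*

*Proof.* Let $\pi$ be the common law, $I=I(U;V)$, and $k=\lfloor e2^I\rfloor+1$. Suppose there is no closed walk of length at most $2(k-1)$. Then every walk with $k$ vertices has distinct vertices. No other ordering of these vertices is a walk, since two vertices appearing in both orders would give a short closed walk. Thus the set of such walks has $\pi^{\otimes k}$-measure at most $1/k!$.

Consider the stationary Markov chain $U_1,\dots,U_k$ whose consecutive pairs have the law of $(U,V)$. It is supported on this set, and its relative entropy with respect to $\pi^{\otimes k}$ is $(k-1)I$. Hence
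$$(k-1)I\ge\log_2k!\ge k\log_2(k/e)>kI,$$
a contradiction. Finally, $2(k-1)\le6\cdot2^I$. □

*Proof of Theorem 4.1.* Let $D=\sum_i|S_i|$, fix $0<\eta<\delta/(5D)$, and take $\ell$ from Lemma 4.1. Group the stages into *epochs* of length $\ell$. The *label* of an epoch lists the supports of its initial distributions and its $\ell$ elements of $\mathcal A$. The labels form a stationary process over a finite alphabet. A label determines whether its epoch has the contraction property of Lemma 4.1.

For large $n$, partition $\mathcal X$ by a grid of half-open cubes of side $2^{-n}$. Let $Y_1$ and $Y_2$ list the labels of the first $2n$ epochs and of the next $2n$ epochs. Let $Z_1$ and $Z_2$ be the cubes that contain $\mu$ at the ends of these two blocks. By stationarity, $Z_1$ and $Z_2$ have the same law.

By Markov's inequality, a block contains at least $n$ contracting epochs with probability at least $1-2\eta$. In that case, start from the uniform distributions on the initial supports and apply the matrices of the block. The result depends only on $Y_j$, and for each agent it is within $2\cdot2^{-n}$ of the true final distribution. This leaves at most $5^D$ possible values of $Z_j$. In the other case there are at most $2^{(n+1)D}$. Hence
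$$H(Z_j\mid Y_j)\le D\log_25+2\eta D(n+1).$$
The label process has an entropy rate, so $I(Y_1;Y_2)=2H(Y_1)-H(Y_1,Y_2)=o(n)$. For large $n$,
$$I(Z_1;Z_2)\le I(Y_1;Y_2)+H(Z_1\mid Y_1)+H(Z_2\mid Y_2)\le5\eta Dn .$$

Lemma 4.2 now gives a cyclic list of at most $6\cdot2^{5\eta Dn}$ greedy segments, each $2n\ell$ stages long. Each segment ends in the cube where the next one starts. A greedy segment from $\mu$ to $\nu$ earns $h(\mu)-h(\nu)$. Since $h$ is Lipschitz, the average reward around the list is at least $-O(2^{-n})$.

Each agent simulates a reference run that follows these segments periodically. At the end of a segment, the reference state is redrawn by a maximal coupling, so that it has exactly the initial law of the next segment. This changes the state with probability at most $D2^{-n}$, and it never changes the cyclic class.

The agent tracks the reference run, acting uniformly at random whenever the two states differ. The proof of Lemma 3.2 bounds the expected length of each disagreement by $B$. The real gain is therefore at least $-C2^{-n}$, for a constant $C$ that does not depend on $n$.

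Observed once per pass through the list, the real and reference states of an agent form a Markov chain with at most $D^2$ states. By (F2), all flows are asymptotically periodic with a common period $O(n2^{5\eta Dn})$. Taking $n=\lceil\log_2(C/\varepsilon)\rceil$ completes the proof. □

## 5 Problems without Finite Optimal Policies

This section shows that the approximation in Theorem 4.1 is unavoidable.

**Theorem 5.1.** *For every $k\ge1$ there is a DEC$_2$-MDP with rational data, positive transition probabilities and $g^*=0$, such that*
$$\mathrm{Mem}(\varepsilon)=\Theta\big(\log^k(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$
*Every joint policy in which the first agent uses a controller has negative gain.*

### 5.1 Rewards Defined by Linear Systems

A *linear system* over a finite alphabet consists of a constant $c$ and, for each letter $a$, a square matrix $Q_a$, a row vector $u_a$ and a column vector $v_a$. All entries are rational, and the absolute row sums of each $Q_a$ are at most $1/2$. The *score* of a periodic word $x=(x_t)_{t\in\mathbb Z}$ is
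$$G(x)=c+\Big\langle\sum_{n\ge1}u_{x_{t-n}}Q_{x_{t-n+1}}\cdots Q_{x_{t-1}}v_{x_t}\Big\rangle,$$
where $\langle\cdot\rangle$ denotes the mean over $t$. Direct sums show that rational linear combinations of scores are scores. Representing signed matrices by stochastic ones, as we do next, goes back to [Turakainen, 1969].

**Lemma 5.1.** *From a linear system one can construct a rational DEC$_2$-MDP with positive transition probabilities and the following properties.*

1. *The score of every word of period $N$ is the gain of a joint schedule of period $N$.*
2. *If the first agent uses a controller with $M$ nodes, the gain is at most the score of some word of period at most $M|S_1|$.*

*Consequently, $g^*$ is the supremum of the scores of periodic words.*

*Proof.* Rescale the vectors $u_a$ and $v_a$ inversely, so that $\|u_a\|_1\le1/4$ for all $a$. The actions of both agents are the letters. The second agent has one state. The states of the first are pairs $(j,\sigma)$, where $j$ is a coordinate and $\sigma=\pm1$. From $(j,\sigma)$, under action $a$, it moves

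- to $(j',\sigma\,\mathrm{sgn}\,Q_a(j,j'))$ with probability $|Q_a(j,j')|$, for each $j'$;
- to $(j',\mathrm{sgn}\,u_a(j'))$ with probability $|u_a(j')|$, for each $j'$;
- to a uniformly random state with the remaining probability, which is at least $1/4$.

Let $V=\max_{a,j}|v_a(j)|$. When the first agent plays $a$ in state $(j,\sigma)$ and the second plays $b$, the reward is
$$c+\sigma v_a(j)-10V\cdot\mathbf 1[a\ne b].$$

Suppose both agents play a periodic word $x$. Let $\xi_t(j)$ be the probability of $(j,+1)$ at time $t$ minus that of $(j,-1)$. Then $\xi_{t+1}=\xi_tQ_{x_t}+u_{x_t}$, and the expected reward is $c+\xi_tv_{x_t}$. The gain is $G(x)$ from any initial distribution, which proves the first property.

If the second agent plays a fixed word, copying it is a best response over every finite horizon. Indeed, the uniform moves imply that the values of copying from two different states differ by at most $\sum_{t\ge0}2V(3/4)^t=8V$. A single deviation therefore gains at most $2V+8V$ and costs $10V$. Backward induction gives the claim.

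Now let the first agent use $M$ nodes. By (F2), its flow is asymptotically a convex combination of periodic flows, each of period at most $M|S_1|$. Against each of them, the second agent has a best response that is a word $x$ of the same period. By the previous paragraph, the resulting gain is at most $G(x)$. This proves the second property. The last statement follows from Theorem 4.1. □

### 5.2 A Self-Similar Reward

We reward words over $\{+1,-1\}$ that are balanced along arithmetic patterns. The idea is easiest to see for patterns of three points. Every word of the form
$$+\;-\;*\;+\;-\;*\;+\;-\;*\;\cdots$$
has sum $\pm1$ on any three positions that are distinct modulo 3, whatever the values of the stars. Patterns dilated by a multiple of 3 pose the same problem again on the stars. Repeating the construction leads to a Toeplitz sequence [Jacobs and Keane, 1969], and stopping at any level leaves some reward uncollected. That symmetry can produce exact ties without tuning was observed for finite-range spin chains in [Canright and Watson, 1996].

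Fix an odd prime $p$. A *transversal* is a subset of $\{0,\dots,p^2+p-1\}$ with exactly one element in each residue class modulo $p$. There are $\tau=(p+1)^p$ transversals, including $T_0=\{0,\dots,p-1\}$.

For a periodic word $x$, let $D_x(n)=\langle\mathbf 1[x_t\ne x_{t+n}]\rangle$. For a transversal $T$, define
$$A^x_T(n)=\frac{p^2-\big\langle(\sum_{i\in T}x_{t+in})^2\big\rangle}{p^2-1}=\frac4{p^2-1}\sum_{\substack{i,j\in T\\ i<j}}D_x((j-i)n). \tag{5.1}$$
A sum of $p$ signs is odd, so $0\le A_T^x(n)\le1$. Put
$$K=4p^3(\tau+1)+2,\qquad \bar A=K+\tau,\qquad \omega(u)=u-u^p/p .$$
Note that $u/2\le\omega(u)\le u$ on $[0,1]$. For $0<z<1$, define
$$A^x(n)=KA^x_{T_0}(n)+\sum_TA^x_T(n),\qquad G_z(x)=\sum_{n\ge1}\omega(z^n)A^x(n).$$

Let $|n|_p=p^{-v}$, where $p^v$ is the largest power of $p$ dividing $n$. We compare $G_z$ with
$$\varphi(z)=\bar A\sum_{n\ge1}|n|_p\,\omega(z^n)=\bar A\Big(\frac z{1-z}-\frac{z^p}{1-z^p}\Big).$$
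The second equality holds because $|n|_p\,\omega(z^n)=|n|_pz^n-|pn|_pz^{pn}$. The *loss* of $x$ is $L_z(x)=\varphi(z)-G_z(x)$.

We call $z$ *small* if
$$z\le2^{-p^2-p},\qquad \bar A\sum_{n\ge2}nz^{pn}\le z^p,\qquad \frac z{2p^2}\ge\big(2p^3(\bar A+1)+1\big)z^p. \tag{5.2}$$
All $z$ close enough to zero are small, and if $z$ is small then so is $z^p$.

**Proposition 5.1.** *Let $z$ be small.*

1. *For every $v\ge0$, some word of period $p^v$ has loss at most $2\bar Az^{p^v}$.*
2. *If $x$ has period $N$, and $p^v$ is the largest power of $p$ dividing $N$, then $L_z(x)\ge z^{p^{v+1}}/N$.*

*Proof.* For the first part, let $\chi$ be $+1$ on half of the nonzero residues modulo $p$ and $-1$ on the rest. Put $x_t=1$ if $p^v\mid t$. Otherwise write $t=p^jt'$ with $p\nmid t'$, and put $x_t=\chi(t')$.

Let $|n|_p=p^{-j}$ with $j<v$. If $p^j\nmid t$, the signs $x_{t+in}$ for $i\in T$ are all equal. If $p^j\mid t$, the numbers $(t+in)/p^j$ cover all residues modulo $p$, so the signs sum to $\pm1$. Hence $A^x_T(n)=|n|_p$. Only multiples of $p^v$ contribute to the loss, and the bound follows.

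For the second part, we compare an arbitrary periodic word $x$ with its *derived word*
$$y_i=x_{pi}x_{pi+1}\cdots x_{pi+p-1}.$$
Separating the multiples of $p$ in the definition of the loss gives
$$L_z(x)=\sum_{p\nmid n}\omega(z^n)\big(\bar A-A^x(n)\big)+\frac1pL_{z^p}(y)-E, \tag{5.3}$$
where
$$E=\sum_{n\ge1}\omega(z^{pn})\Big(A^x(pn)-\frac1pA^y(n)\Big).$$

Call $t$ a *flip* if $x_t\ne x_{t+p}$. A *switch* is a pair of consecutive flips $t<t'$ in different residue classes modulo $p$. It is *short* if $t'-t<p^2$ and *long* otherwise. Let $s_1$ and $s_2$ be the numbers of short and long switches per unit time, and let $s=s(x)=s_1+s_2$. We show that $E$ arises only from switches, and that switches cost more than they contribute.

*The contribution of switches.* Fix $n$. For each $i$, let $J_i$ count the $j\in\{0,\dots,p-1\}$ with $x_{pi+j}\ne x_{pi+j+pn}$. Then $D_x(pn)$ is the mean of $J_i/p$, while $y_i\ne y_{i+n}$ exactly when $J_i$ is odd. So $D_x(pn)-D_y(n)/p$ lies between zero and the frequency of indices with $J_i\ge2$.

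If $J_i\ge2$, the interval $[pi,pi+pn)$ contains flips in two classes, and hence contains a switch. There are $ps$ switches per index $i$, and each lies in at most $n$ such intervals. Thus
$$0\le D_x(pn)-\frac1pD_y(n)\le pns .$$
The sum in (5.1) has $\binom p2$ terms, each with $j-i<p^2+p$. It follows that
$$0\le A^x_T(pn)-\frac1pA^y_T(n)\le2p^3ns .$$
For $T=T_0$ and $n=1$, all the intervals involved are shorter than $p^2$, so $s$ can be replaced by $s_1$. Using the second condition in (5.2), we obtain
$$E\le2p^3z^p(Ks_1+\tau s+s)=2p^3z^p\big((\bar A+1)s_1+(\tau+1)s_2\big). \tag{5.4}$$

*The cost of switches.* Let
$$e(x)=1-A^x_{T_0}(1),\qquad f(x)=\sum_T\big(1-A^x_T(1)\big).$$
For a short switch $(t,t')$, the positions $t,t+p,t',t'+p$ lie in $[t,t+p^2+p)$. Choose one of $t,t+p$, one of $t',t'+p$, and fixed representatives of the other classes in this interval. The four resulting sums of signs take three different values, so one of them is not $\pm1$. Different switches have different $t$, and (5.1) gives
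$$f(x)\ge\frac{8s_1}{p^2-1}\ge\frac{s_1}{p^2}. \tag{5.5}$$

The flips of a long switch are separated by at least $p^2-1$ positions that are not flips. These include an interval $[pi,pi+p(p-1))$, so $y_i=\dots=y_{i+p-1}$. Different switches give different $i$. Hence
$$e(y)\ge ps_2. \tag{5.6}$$

*The recursion.* Define $F_z(x)=L_z(x)-\frac K2z\,e(x)$. All terms of the first sum in (5.3) are nonnegative, and the term with $n=1$ is at least $\frac z2(Ke(x)+f(x))$. By (5.5) and (5.6),
$$F_z(x)\ge\frac1pF_{z^p}(y)+\frac z{2p^2}s_1+\frac K2z^ps_2-E .$$
By (5.4), the third condition in (5.2), and the choice of $K$,
$$F_z(x)\ge\frac1pF_{z^p}(y)+z^ps(x). \tag{5.7}$$
The function $F$ is bounded over all small $z$ and all periodic words. Iterating (5.7) therefore shows that $F\ge0$.

Let $x'$ be obtained from $x$ by deriving $v$ times, and let $z'=z^{p^v}$. Then $x'$ has period $N'=N/p^v$, which is coprime to $p$, and
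$$L_z(x)\ge F_z(x)\ge p^{-v}F_{z'}(x').$$
If $x'$ is constant, then $F_{z'}(x')=\varphi(z')-Kz'/2\ge z'$. Otherwise $x'$ has a flip $t$, since it cannot have both periods $p$ and $N'$. Then $t+N'$ is a flip in another class, so $s(x')\ge1/N'$, and (5.7) gives $F_{z'}(x')\ge z'^p/N'$. In both cases $L_z(x)\ge z^{p^{v+1}}/N$. □

*Proof of Theorem 5.1.* Let $z$ be small and rational. We first check that $-L_z$ is a score. By (5.1), it is a rational constant plus a finite rational combination of the sums
$$\sum_{n\ge1}\zeta^n\langle x_{t-rn}x_t\rangle,\qquad \zeta\in\{z,z^p\},\quad 1\le r<p^2+p .$$
Each sum is the score of a system of dimension $r$. It has $u_a=a\,\mathbf e_1$ and $v_a=a\,2^{r-1}\zeta\,\mathbf e_r^{T}$, and both letters use the matrix $Q$ given by
$$\mathbf e_jQ=\tfrac12\mathbf e_{j+1}\quad(j<r),\qquad \mathbf e_rQ=2^{r-1}\zeta\,\mathbf e_1 .$$
The row sums are at most $1/2$ by (5.2).

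Take distinct odd primes $p_1,\dots,p_k$, each with a small rational $z_i$. On the alphabet $\{\pm1\}^k$, use the score that is minus the sum of the losses of the $k$ coordinates, and apply Lemma 5.1. By Proposition 5.1, every periodic word has negative score, and the supremum of the scores is zero. This proves that $g^*=0$ and gives the last statement of the theorem.

By the first part of the proposition, a period $O(\log(1/\varepsilon))$ in each coordinate suffices for total loss $\varepsilon$. This gives the upper bound on $\mathrm{Mem}(\varepsilon)$.

Conversely, suppose a word of period $N$ has total loss at most $\varepsilon$. Let $p_i^{v_i}$ be the largest power of $p_i$ dividing $N$. The second part gives $z_i^{p_i^{v_i+1}}\le\varepsilon N$ for every $i$. Either $N\ge\varepsilon^{-1/2}$, or every $p_i^{v_i}$ is $\Omega(\log(1/\varepsilon))$. In both cases $N=\Omega(\log^k(1/\varepsilon))$, and Lemma 5.1 gives the lower bound. □

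For a concrete instance, take $k=1$, $p=3$ and $z=2^{-12}$. Only the lags $r\in\{1,2,4,5,7,8,10,11\}$ occur. The first agent then has 192 states, the second has one, and each has two actions.

### 5.3 Deciding Finiteness

Because the unattained optimum above is rational, it can be tied exactly with the gain of a trivial policy. This leads to the following result.

**Theorem 5.2.** *It is undecidable whether a rational DEC$_2$-MDP has an optimal joint policy consisting of controllers. This holds even under the promise that either a Markov policy is optimal or no pair of controllers is.*

*Proof.* We reduce from the emptiness problem for probabilistic automata. The input consists of rational stochastic matrices $\Gamma_a$, a rational initial distribution $\alpha$, a 0-1 column vector $\beta$, and a rational $\theta$. It is undecidable whether some word $w$ has $\alpha\Gamma_w\beta>\theta$, where $\Gamma_w$ is the corresponding product [Blondel and Canterini, 2003].

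Add a letter $\#$ and define a linear system with $c=0$. The old letters have $Q_a=\Gamma_a/2$ and $u_a=v_a=0$. The new letter has $Q_\#=0$, $u_\#=\alpha$ and $v_\#=\beta-\theta\mathbf 1$. Each factor $\#w\#$ with no $\#$ in $w$ earns $2^{-|w|}(\alpha\Gamma_w\beta-\theta)$. The supremum $\gamma$ of the scores is positive if a word as above exists, and zero otherwise.

On the product alphabet, add the score $-L_z$ for $p=3$. The supremum of the combined scores is still $\gamma$, but no periodic word attains it. Apply Lemma 5.1. Finally, give the first agent a new initial state with two actions. One enters this problem, and the other leads to an absorbing state where the joint reward is zero.

If $\gamma=0$, choosing the absorbing state is an optimal Markov policy. If $\gamma>0$, the optimal gain is $\gamma$. A controller conditioned on entering the problem is again a controller, so by Lemma 5.1 its gain is below $\gamma$. □

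### 5.4 Dependence on the Rewards

The meaning of "sufficiently small" in Theorem 4.1 depends on the problem. We show that this dependence is necessary, even when the transitions are fixed.

**Proposition 5.2.** *There are two fixed local processes with positive rational transition probabilities, and a constant $c_0>0$, with the following property. For every sufficiently small $\varepsilon$, some rational reward function with values in $[-1,1]$ has $\mathrm{Mem}(\varepsilon)\ge\varepsilon^{-c_0}$.*

*Proof.* We reward a binary counter over the alphabet $\{0,1,\#\}$. Write $[w]$ for the value of a binary word $w$, and define
$$\Delta_n(w,w')=(|w|-n)^2+(|w'|-n)^2+([w']-[w]-1)^2([w']-[w]-1+2^n)^2 .$$
This nonnegative integer is zero exactly when both words have length $n$ and $[w']\equiv[w]+1\pmod{2^n}$. We call such a pair *valid*.

Appending a digit changes the length and value of a word affinely. It therefore changes the monomials of degree at most four in $|w|,[w],|w'|,[w']$ linearly. Use two copies of this vector of monomials. A digit extends $w$ in the first copy and $w'$ in the second. The letter $\#$ reads out the second copy, overwrites it with half of the first, and restarts the first with two empty words.

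Multiply the digit matrices by a fixed small rational $\lambda>0$ to meet the bound on the row sums. With a suitable readout, each factor $\#w\#w'\#$ earns
$$\lambda^{|w|+|w'|}\big(1-\Delta_n(w,w')\big).$$
Only the readout vector depends on $n$, and its entries are at most $2^{O(n)}$ in absolute value.

A valid pair earns $\lambda^{2n}$, and any other pair earns at most zero. The counter itself has score $\lambda^{2n}/(n+1)$. In any word, the initial parts $\#w$ of the valid pairs are disjoint and have length $n+1$. They cover all positions only if the word runs through all $2^n$ values. A word of period $N<2^n$ thus leaves at least one position per period uncovered, and it falls short of the counter by at least $\lambda^{2n}2^{-n}/(n+1)$.

Apply Lemma 5.1, whose transitions do not depend on the readout, and scale the rewards into $[-1,1]$. For some constant $C$ and all $n\geq1$, we obtain $\mathrm{Mem}(2^{-Cn})\ge2^n/|S_1|$. Take $n=\lfloor C^{-1}\log_2(1/\varepsilon)\rfloor$. □

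## 6 Conclusion

Average-reward DEC-MDPs always have optimal policies, but these may need infinite memory. This happens with two agents, two actions each, rational data and positive transition probabilities. No algorithm can decide in general whether a finite optimal policy exists, or whether the best Markov policy is optimal among all policies.

Near-optimal behavior is much simpler. Each agent needs only its current state and a cyclic counter, and for a fixed problem the number of bits in the counter grows sublinearly in the number of bits of accuracy. This holds for any number of agents, including multichain and periodic ones.

We have not determined the largest growth rate of $\mathrm{Mem}(\varepsilon)$ for a fixed problem. Every power of $\log(1/\varepsilon)$ with a positive integer exponent occurs, and no positive power of $1/\varepsilon$ does, but the range between them remains open. It would also be useful to know how few states suffice for an example with no finite optimal policy, and whether the upper bound extends to agents that can observe one another.
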